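\documentclass{amsart}
\usepackage{amsmath,amssymb,geometry,enumitem}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\II}{\mathrm{II}}

\begin{document}

\title[Boundary detection with logarithmically many neighbors]{Boundary detection by locally linear embedding with logarithmically many neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The BD-LLE algorithm of Kuo and Wu detects the boundary of a $d$-dimensional manifold from $n$ samples by thresholding an indicator built from barycentric coordinates. The indicator is known to approximate a bump function uniformly when the number $K$ of neighbors grows faster than $n^{2/(d+2)}(\log n)^{d/(d+2)}$. We prove the same error bound as soon as $K\geq C\log n$, in both the $\epsilon$-radius ball and the $K$-nearest neighbor schemes. For $d\geq2$ and $K\to\infty$, we show that the uniform error tends to zero exactly when $K/\log n\to\infty$, and we find its leading term with explicit constants. When $K\sim\beta\log n$, the nearest neighbor indicator obeys a limit law that depends only on $d$ and $\beta$. Finally, we determine how many neighbors a detector needs if it decides from the neighbors of each point alone. The answer is $\log_2n+(d-1)\log_2\log n$ plus an arbitrarily slowly diverging term, and it is attained by barycentric coordinates constrained to be positive.
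\end{abstract}

\keywords{Manifold with boundary; Boundary detection; Locally linear embedding; Nearest neighbors; Large deviations; Sharp threshold.}

\maketitle

\section{Introduction}
High-dimensional data are often modeled as samples from a low-dimensional manifold. When the manifold has a boundary, density estimators and discrete differential operators behave differently near it \cite{BS,VBA}, so one needs to know which samples lie there. Most detectors answer this question at each sample by inspecting its nearest neighbors. The number of neighbors then controls both the cost of the method and the size of the geometric features it can resolve.

Kuo and Wu \cite{KW} introduced such a detector, BD-LLE, building on locally linear embedding (LLE) \cite{RS} and on its analysis in \cite{WW18,WW23}. It assigns a boundary indicator (BI) $B_k$ to each sample $x_k$. Let $K$ be the number of neighbors in the $K$-nearest neighbor (KNN) scheme, let $K=n\epsilon^d$ in the $\epsilon$-radius ball scheme, and put $h=(K/n)^{1/d}$. Their main result \cite[Theorems 4.1 and 4.3]{KW} states that $B_k$ is within $O(h+\sqrt{\log n/K})$ of an explicit bump function, for all $k$, provided that $h\to0$ and
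\begin{equation}\label{old}
Kh^2/\log n\to\infty,\qquad\text{that is,}\qquad K\gg n^{\frac{2}{d+2}}(\log n)^{\frac{d}{d+2}}.
\end{equation}
On a surface this asks for more than $\sqrt n$ neighbors per point. It also excludes the value $K=\lceil n^{2/(d+2)}\rceil$ recommended in \cite{KW}.

Our contributions are as follows. Theorem \ref{T1} replaces \eqref{old} by $K\geq C\log n$, covers every regularizer, and shows that the error in the interior can be made quadratically small. Theorem \ref{T2} replaces the upper bound on the uniform error by an asymptotic equality. Theorem \ref{T3} describes the BI at $K\sim\beta\log n$, and Corollary \ref{C1} shows that $K/\log n\to\infty$ is necessary and sufficient for uniform consistency. Theorems \ref{T4} and \ref{T5} concern all rules that decide from the $K$ neighbors of a point. The smallest expected number of false detections that such a rule can guarantee is of order $nK^{d-1}2^{-K}$, and a variant of BD-LLE with positive weights achieves it.

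We briefly review the related literature on boundary detection. Aaron and Cholaquidis \cite{AC} test for the presence of a boundary through the displacement of the KNN barycenter, assuming $K/(\log n)^4\to\infty$ for $d\geq2$. Calder, Park and Slep\v{c}ev \cite{CPS} identify a collar of width $(\log n/n)^{2/(d+2)}$ in a Euclidean domain, using balls of radius $(\log n/n)^{1/(d+2)}$. Aamari, Aaron and Levrard \cite{AAL} use Voronoi cells in macroscopic neighborhoods to estimate a $C^2$ boundary at the rate $n^{-2/(d+1)}$ and prove it minimax, both up to logarithms. Kohli et al.\ \cite{Kohli} analyze a doubly stochastic kernel under noise, with error constants that depend on the bandwidth. Recently, Hickok et al.\ \cite{Hickok} proposed a hyperplane score and proved tail bounds for it, polynomial in $K$, for uniform samples from a ball or a half ball. Cone-based scores are studied empirically in \cite{Delcon}. To our knowledge, neither the exact error of the BI nor the number of neighbors needed for boundary detection has been determined before.

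Several of our ideas have earlier sources. Theorem \ref{T3} is a law of Erd\H{o}s--R\'enyi type \cite{ER}. Its proof and the fluctuation part of Theorem \ref{T2} follow the pattern of the functional limit laws for local empirical processes \cite{DM,Mason}: a union bound in one direction and many disjoint cells in the other. Uniform concentration for nearest neighbor averages is studied in \cite{Portier}. The mean curvature of the boundary enters our bias as it enters the kernel expansions of \cite{VBA}. Nonnegative LLE weights, and their poor reconstruction of boundary points, are discussed by Saul and Roweis \cite{SR}, and local convex hulls are used for boundary estimation in \cite{AB}. The quantity $K^{d-1}2^{-K}$ is the order of Wendel's probability \cite{Wendel} that $K$ symmetric random points lie in a half space.

The paper is organized as follows. Section 2 recalls the BI. Section 3 gives the model and rewrites the BI as a ridge regression. Section 4 states the results on the BI, and Section 5 those on the least number of neighbors. Section 6 discusses what remains open. The proofs are in the appendices, and Table \ref{tab} lists the main notation.

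\begin{table}[h]
\caption{Frequently used notation.}\label{tab}
\begin{tabular}{|l|l|}
\hline Symbol & Meaning\\ \hline\hline
$M$, $P$ & The manifold and the sampling density\\
$t(x)$ & Geodesic distance from $x$ to $\partial M$\\
$K$, $h$ & Scale parameters, related by $K=nh^d$\\
$r_k$, $N_k$ & Radius and cardinality of the neighborhood of $x_k$\\
$s_k$ & Relative depth $\min\{t(x_k)/r_k,1\}$\\
$c$, $\lambda_k$ & The regularizer and its rescaling $c/(N_kr_k^2)$\\
$B_k$, $b(s)$ & The boundary indicator and the bump function\\
$\delta$ & $h+\sqrt{\log n/K}$\\ \hline
\end{tabular}
\end{table}

\section{Review of the boundary indicator}
\begin{definition}
Let $\mathcal X=\{x_i\}_{i=1}^n\subset\R^p$. In the $\epsilon$-radius ball scheme, set $r_k=\epsilon$. In the KNN scheme, let $r_k$ be the $K$-th smallest of the distances $|x_i-x_k|$, $i\neq k$. The neighbors $x_{k,1},\dots,x_{k,N_k}$ of $x_k$ are the other samples within distance $r_k$ of it.
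\end{definition}

Let $G_k\in\R^{p\times N_k}$ have columns $x_{k,j}-x_k$, and let $\mathbf 1$ be the vector of ones. For a regularizer $c>0$, the barycentric coordinates of LLE are proportional to $(G_k^\top G_k+cI)^{-1}\mathbf 1$. The BI of \cite{KW} is obtained from their normalizing constant:
\begin{equation}\label{BI}
B_k=1-\frac{c}{N_k}\,\mathbf 1^\top(G_k^\top G_k+cI)^{-1}\mathbf 1 .
\end{equation}
We set $B_k=0$ if $N_k=0$. BD-LLE outputs the samples with $B_k\geq\frac12\max_iB_i$.

\section{The boundary indicator under the manifold model}
\subsection{Setup of the problem}
The following assumption is in force throughout.

\begin{assumption}\label{A}
$M\subset\R^p$ is a compact smooth $d$-dimensional submanifold with nonempty smooth boundary $\partial M$. The samples $x_1,\dots,x_n$, $n\geq2$, are i.i.d.\ with law $P_X$, which has a positive density $P\in C^1(M)$ with respect to the volume measure.
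\end{assumption}

This is the model of \cite{KW}, with $C^1$ in place of $C^2$. Let $t(x)\in[0,\infty]$ be the geodesic distance from $x$ to $\partial M$; it is smooth on a collar of $\partial M$. Put
\[
M_a=\{x\in M:t(x)<a\},\qquad s(x,r)=\min\{t(x)/r,1\},\qquad s_k=s(x_k,r_k).
\]
Detecting a sample with $s_k=1$ is called a \emph{false detection}. We treat the two schemes together through the relation $K=nh^d$, where $h=\epsilon$ in the $\epsilon$-radius ball scheme, and we write $\delta=h+\sqrt{\log n/K}$. The letter $C$ and the constants in $O(\cdot)$ depend only on $M$ and $P$, unless a subscript indicates otherwise.

\subsection{Relation between the boundary indicator and ridge regression}
Fix $k$ with $N=N_k\geq1$. Let $z_j=(x_{k,j}-x_k)/r_k$ and $\lambda=\lambda_k=c/(N_kr_k^2)$, and let $\langle\cdot\rangle$ denote the average over $j$. Put $\Gamma=(z_i\cdot z_j/N)_{i,j}$, $S=\langle zz^\top\rangle$ and $\mathbf e=\mathbf 1/\sqrt N$.

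\begin{proposition}\label{P1}
We have
\begin{equation}\label{dual}
B_k=1-\lambda\,\mathbf e^\top(\Gamma+\lambda I)^{-1}\mathbf e=\langle z\rangle^\top(S+\lambda I)^{-1}\langle z\rangle.
\end{equation}
Moreover, for every $\xi\in\R^p$,
\begin{equation}\label{square}
B_k=\langle2\xi\cdot z-(\xi\cdot z)^2\rangle-\lambda|\xi|^2+\rho^\top(S+\lambda I)^{-1}\rho,\qquad\rho=\langle(1-\xi\cdot z)z\rangle-\lambda\xi .
\end{equation}
\end{proposition}
\begin{proof}
The first equality is \eqref{BI} rescaled. With $Y=G_k/(r_k\sqrt N)$ we have $Y\mathbf e=\langle z\rangle$ and $I-\lambda(Y^\top Y+\lambda I)^{-1}=Y^\top(YY^\top+\lambda I)^{-1}Y$, which gives the second. Substituting $\langle z\rangle=\rho+(S+\lambda I)\xi$ gives \eqref{square}.
\end{proof}

Thus $1-B_k$ is the minimal loss in a ridge regression of the constant $1$ on the vectors $z_j$. The analysis in \cite{KW} perturbs the eigenpairs of the local covariance matrix, whose small eigenvalues are delicate. The first form in \eqref{dual} avoids them. It is monotone in $\Gamma$, and the normal components of the $z_j$ add to $\Gamma$ a positive semidefinite matrix of norm $O(r_k^2)$. Their effect is therefore bounded deterministically, and only $d$-dimensional tangential moments have to concentrate.

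\section{Theoretical Analysis}
\subsection{Preliminary definitions}
\begin{definition}
For $s\in[0,1]$, let $\Omega_s=\{u\in\R^d:|u|\leq1,\ u_d\geq-s\}$, let $V(s)$ be its volume, and let $\nu_s$ be the uniform probability measure on it. Define
\[
m(s)=\int u_d\,d\nu_s,\qquad q(s)=\int u_d^2\,d\nu_s,\qquad b_\lambda(s)=\frac{m(s)^2}{q(s)+\lambda},\qquad b=b_0 .
\]
The uniform error of the BI is $E_n=\max_k|B_k-b(s_k)|$.
\end{definition}

We have $m>0$ on $[0,1)$ and $m(1)=0$. The map $s\mapsto\nu_s$ is Lipschitz in total variation, and $\int uu^\top d\nu_s$ is diagonal and uniformly positive definite. The number $b(s_k)$ is the bump function of \cite{KW}, denoted there by $B(x_k)$ in the $\epsilon$-radius ball scheme and by $\tilde B(x_k)$ in the KNN scheme. In both schemes the regularizer analyzed there is $c=nh^{d+3}$.

\subsection{Analysis of the boundary indicator with logarithmically many neighbors}
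The following theorem is proved in Appendix \ref{AppA}.

\begin{theorem}\label{T1}
There is a constant $C$ such that the following holds in either scheme. If $C\log n\leq K\leq n/C$, then with probability at least $1-n^{-2}$, for all $k$ and all $c>0$,
\begin{equation}\label{main}
|B_k-b_{\lambda_k}(s_k)|\leq C\Big(\frac{m(s_k)\delta+\delta^2}{1+\lambda_k}+\frac{h^2}{\lambda_k}\Big).
\end{equation}
On the same event:
\begin{enumerate}[label=(\arabic*)]
\item If $c=nh^{d+3}$, then $E_n\leq C\big(h+\sqrt{\log n/K}\big)$.
\item If $c=nh^{d+2}$, then $B_k\leq C(h^2+\log n/K)$ when $s_k=1$, and $B_k\geq1/C$ when $s_k\leq\frac12$.
\end{enumerate}
\end{theorem}

Statement (1) is the error bound of \cite[Theorems 4.1 and 4.3]{KW} without the hypothesis \eqref{old}. Statement (2) shows that a larger regularizer squares this bound in the interior and keeps a signal of order one at the boundary. The price is that the height of the bump then depends on $P$ through $\lambda_k$.

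\subsection{Exact bias and variance of the boundary indicator}
Let $\II_x$ be the second fundamental form of $M$ in $\R^p$ at $x$, and let $\nabla$ and $\Delta=\operatorname{div}\nabla$ be taken on $M$.

\begin{definition}\label{D2}
Let $a_s=m(s)/q(s)$ and $g_s(y)=2a_sy-a_s^2y^2-b(s)$. Inside integrals, $g_s$ is evaluated at $u_d$. Thus $\int g_s\,d\nu_s=0$ and $g_1=0$. Define functions $\theta,\ell$ of $(x,s)$ by
\[
(\theta,\ell)=\big(1,\,P(x)V(s)\big)\ \text{ in the $\epsilon$-radius ball scheme},\qquad(\theta,\ell)=\big((P(x)V(s))^{-1/d},\,1\big)\ \text{ in the KNN scheme}.
\]
For $x$ in a collar of $\partial M$, put
\[
F(x,s)=\nabla t(x)\cdot\nabla\log P(x)\int u_dg_s\,d\nu_s+\tfrac12m(s)g_s(-s)\Delta t(x),
\]
and put $F(x,1)=0$ for all $x\in M$. With $J(x,s)=\int(1-a_su_d)\II_x(u,u)\,d\nu_s$, where the $d$-th axis of $T_xM$ is $\nabla t(x)$ if $s<1$, define
\[
\Psi(x,s)=\theta F-\frac{a_s^2}{\ell\theta^2}+\frac{\ell\theta^4}{4}|J|^2,\qquad\sigma(x,s)=\Big(\frac1\ell\int g_s^2\,d\nu_s\Big)^{1/2}.
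\]
Finally, let $\mathcal Z=(\partial M\times[0,1])\cup(M\times\{1\})$.
\end{definition}

These functions are continuous, and $PV\theta^d=\ell$ in both schemes. We will see that $\theta$ and $\ell$ approximate $r_k/h$ and $N_k/K$. The next theorem is proved in Appendix \ref{AppB}.

\begin{theorem}\label{T2}
Let $d\geq2$ and $c=nh^{d+3}$. Suppose that $h\to0$ and $K/\log n\to\infty$. Then, in either scheme,
\[
E_n=\max_{(x,s)\in\mathcal Z}\big\{h|\Psi(x,s)|+\gamma\,\sigma(x,s)\big\}+o_{\Prob}(h+\gamma),\qquad\gamma=\sqrt{\frac{2(d-1)}{d}\cdot\frac{\log(n/K)}{K}} .
\]
\end{theorem}

The first term of $\Psi$ comes from the density gradient and the mean curvature of the boundary, the second from the regularizer, and the third from the extrinsic curvature. In the range \eqref{old}, the theorem gives $E_n/h\to\max_{\mathcal Z}|\Psi|$. Since $J(x,1)=\operatorname{tr}\II_x/(d+2)$, this limit is positive whenever $M$ is not a minimal submanifold. In the complementary range $Kh^2/\log n\to0$, it gives $E_n/\gamma\to\max_{\mathcal Z}\sigma>0$, and in the KNN scheme this limit depends only on $d$. Hence neither term in Theorem \ref{T1}(1) can be reduced in general.

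\subsection{Analysis of the boundary indicator at the critical scale}
For a probability measure $\mu$ with a density on the unit ball of $\R^d$, let
\[
Q(\mu)=\Big(\int u\,d\mu\Big)^\top\Big(\int uu^\top d\mu\Big)^{-1}\Big(\int u\,d\mu\Big),
\]
so that $Q(\nu_s)=b(s)$. Let $H(\mu|\nu)$ be the relative entropy. Put $\alpha(s)=1-1/d$ for $s<1$ and $\alpha(1)=1$, and define
\[
\mathcal L_\beta=\big\{(s,Q(\mu)):s\in[0,1],\ \beta H(\mu|\nu_s)\leq\alpha(s)\big\},\qquad\tau(\beta)=\max\{y:(1,y)\in\mathcal L_\beta\}.
\]
The next two results are proved in Appendix \ref{AppC}.

\begin{theorem}\label{T3}
Let $d\geq2$ and $c=nh^{d+3}$, and use the KNN scheme with $K/\log n\to\beta\in(0,\infty)$. Then $\mathcal L_\beta$ is compact, and $\{(s_k,B_k)\}_{k=1}^n$ converges to $\mathcal L_\beta$ in Hausdorff distance, in probability. Moreover, in probability,
\[
E_n\to\max_{(s,y)\in\mathcal L_\beta}|y-b(s)|,\qquad\max_{k:\,s_k=1}B_k\to\tau(\beta).
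\]
\end{theorem}

\begin{corollary}\label{C1}
Let $d\geq2$, $c=nh^{d+3}$, $h\to0$ and $K\to\infty$. In either scheme, $E_n\to0$ in probability if and only if $K/\log n\to\infty$.
\end{corollary}

The set $\mathcal L_\beta$ does not depend on $M$, $P$ or $p$. Let $\bar\tau(\beta)$ be its largest ordinate. With probability tending to one, BD-LLE makes no false detection if $2\tau(\beta)<\bar\tau(\beta)$, and it makes some if $2\tau(\beta)>\bar\tau(\beta)$. By Pinsker's inequality, $\mathcal L_\beta$ shrinks to the graph of $b$ as $\beta\to\infty$. So the first case holds once $\beta$ exceeds a constant depending only on $d$.

\begin{remark}\label{R1}
There is $\beta>1/\log2$ with $\tau(\beta)>b(0)$. To see this, let $\nu_0^-$ be the reflection of $\nu_0$ in $\{u_d=0\}$, and let $\mu=(1-\eta)(1+L\eta g_0)\nu_0+\eta\nu_0^-$. For $L$ large and then $\eta$ small, completing the square gives $Q(\mu)\geq b(0)+\int g_0\,d\mu>b(0)$, while $H(\mu|\nu_1)=\log2+\eta\log\eta+O_L(\eta)<\log2$. Thus, even with a constant factor more than $\log_2n$ neighbors, some interior values of the BI exceed the top of the bump.
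\end{remark}

\section{Boundary detection with the least number of neighbors}
In this section we use exactly $K$ neighbors, ordered by distance, with ties broken by index. A \emph{local rule} decides whether to detect $x_k$ by applying a fixed measurable function to $G_k^\top G_k$. This matrix determines the configuration of $x_k$ and its neighbors up to an isometry. Comparing $B_k$ with a fixed threshold is one example. The results of this section are proved in Appendix \ref{AppD}.

\subsection{Positive barycentric coordinates}
We keep the reconstruction error of LLE but bound the weights from below:
\begin{equation}\label{rule}
D_k=\frac1{r_k}\min\Big\{\Big|x_k-\sum_{j=1}^Kw_jx_{k,j}\Big|:\sum_{j=1}^Kw_j=1,\ w_j\geq\frac1{K^2}\Big\},\qquad\partial\mathcal X=\Big\{x_k:D_k>\frac1{K\log K}\Big\}.
\end{equation}
This is a local rule. It takes one convex quadratic program per point, and it uses neither $d$ nor a regularizer nor an estimate of the tangent space.

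\begin{theorem}\label{T4}
There is a constant $C$ such that, if $K\geq C$ and $hK\log K\leq1/C$, then:
\begin{enumerate}[label=(\arabic*)]
\item $\Prob(x_k\in\partial\mathcal X,\ s_k\geq s\mid x_k=x)\leq CK^{d-1}(1-s/2)^K$ for all $x\in M$ and $s\in(0,1]$. In particular, the expected number of false detections is at most $CnK^{d-1}2^{-K}$.
\item $\Prob(x_k\notin\partial\mathcal X\mid x_k=x)\leq C8^{-K}$ for all $x\in M_{h/(CK)}$.
\end{enumerate}
\end{theorem}

\subsection{A lower bound for all local rules}
\begin{theorem}\label{T5}
For every $d\geq1$ there are $M\subset\R^d$ and $P$ satisfying Assumption \ref{A}, a point $x^*\in\partial M$, and a constant $C$ with the following property. Let $1\leq K\leq n/C$ and $\eta\geq2e^{-n/C}$. If a local rule detects $x_1$ with probability at least $\eta$ given $x_1=x^*$, then its expected number of false detections is at least $\eta^2nK^{d-1}2^{-K}/C$. The rule may depend on $n$, $K$, $M$ and $P$.
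\end{theorem}

For $M\subset\R^d$, the probability of detection given $x_1=x$ is continuous in $x$, because translation is continuous in $L^1$. So the hypothesis holds for any rule that detects the points of some collar, however thin, with probability at least $\eta$.

\begin{corollary}\label{C2}
Suppose that $hK\log K\to0$, and consider the condition
\begin{equation}\label{thr}
K-\log_2n-(d-1)\log_2\log n\to+\infty .
\end{equation}
If \eqref{thr} holds, then the expected number of false detections of the rule \eqref{rule} tends to zero, and with probability tending to one,
\begin{equation}\label{collar}
\mathcal X\cap M_{h/(CK)}\subset\partial\mathcal X\subset M_{Ch\log n/K}.
\end{equation}
If \eqref{thr} fails, then in the example of Theorem \ref{T5} no sequence of local rules has both a detection probability at $x^*$ bounded away from zero and an expected number of false detections tending to zero.
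\end{corollary}

The threshold \eqref{thr} involves neither the density nor the curvature. By Remark \ref{R1}, the BI with $c=nh^{d+3}$ and a threshold at most $b(0)$ misses it by at least a constant factor when $d\geq2$. For $d\geq2$, larger values of $K$ make the collar in \eqref{collar} thinner. At $K=\lfloor n^{1/(d+1)}/\log n\rfloor$, both of its widths equal $n^{-2/(d+1)}$ up to logarithmic factors. This is thinner than the collar guaranteed in \cite{CPS}. It matches the order in \cite{AAL} up to logarithms, but does not improve on it.

\section{Discussion}
We have determined the range of neighborhood sizes in which the BI is uniformly consistent, the leading term of its error in that range, and its behavior in the KNN scheme at the lower end of the range. We have also found the least number of neighbors with which a local rule can detect the boundary.

Several questions remain. Theorems \ref{T2} and \ref{T3} assume $d\geq2$, since their proofs use many disjoint neighborhoods along $\partial M$. Theorem \ref{T5} does not cover procedures that pool information across neighborhoods, for instance through a data-dependent threshold. Finally, our samples lie exactly on $M$, so the noisy setting explored numerically in \cite{KW} is not treated.

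\appendix
\section{Proof of Theorem \ref{T1}}\label{AppA}
\subsection{Preliminary definitions}
Let $r_0>0$ be a small constant. For $x\in M$, identify $T_xM$ with $\R^d$ through an orthonormal basis, with $e_d=\nabla t(x)$ if $t(x)\leq2r_0$. Let $U(x,r)=\{y\in M:|y-x|<r\}$, and let $P_{x,r}$ be $P_X$ conditioned on $U(x,r)$. Write
\[
(y-x)/r=(u,v)\in T_xM\oplus(T_xM)^\perp,
\]
and let $\mu_{x,r}$ be the law of $u$ when $y\sim P_{x,r}$. We also write $u=(u',u_d)$ and $z_j=(u_j,v_j)$. The neighbors of $x_k$ in $U(x_k,r_k)$, listed by index, are its \emph{inner neighbors}, and $N_k'$ is their number.

We use Bernstein's inequality in the following form. If the $Y_i$ are independent, centered and bounded by $L$, with total variance $\Sigma^2$, then
\begin{equation}\label{bern}
\Prob\Big(\Big|\sum_iY_i\Big|>\Sigma\sqrt{2a}+La\Big)\leq2e^{-a},\qquad a>0.
\end{equation}

\subsection{Lemmas for the bias analysis}
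\begin{lemma}\label{Lgeo}
Uniformly in $x\in M$ and $0<r\leq r_0$, with $s=s(x,r)$, the following hold.
\begin{enumerate}[label=(\arabic*)]
\item If $y\in M$ and $|y-x|\leq r$, then $v=\frac r2\II_x(u,u)+O(r^2)$ and $u_d\geq-s-Cr$.
\item $P_X(|y-x|=r)=0$ and $P_X(U(x,r))=P(x)V(s)r^d(1+O(r))$. The density of $\mu_{x,r}$ is at most $C$, and $\|\mu_{x,r}-\nu_s\|_{TV}\leq Cr$.
\item If $d\geq2$, then $\int g_s\,d\mu_{x,r}=rF(x,s)+o(r)$ as $r\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $M$ across $\partial M$ to a smooth submanifold $M'$, and extend $t$ as a signed distance. By compactness, on a ball of fixed radius about any $x\in M$, the manifold $M'$ is the graph over $T_xM$ of a map $\xi\mapsto\frac12\II_x(\xi,\xi)+O(|\xi|^3)$, whose derivatives up to order three are uniformly bounded. Setting $\xi=ru$ gives the expansion of $v$. The distance to $x$ increases strictly along rays in $T_xM$, so spheres are null. The ball $|y-x|<r$ in $M'$ corresponds to a set lying between $\{|u|\leq1-Cr^2\}$ and $\{|u|\leq1\}$. The volume element is $r^d(1+O(r^2))\,du$, and
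\begin{equation}\label{dens}
P(y)=P(x)\big(1+r\,\nabla\log P(x)\cdot u+o(r)\big).
\end{equation}

If $t(x)>2r$, the ball lies in $M$. Otherwise, $y\in M$ exactly when $t(y)\geq0$. In graph coordinates the Christoffel symbols vanish at $x$, and $\nabla^2t(x)(e_d,\cdot)=0$ because $|\nabla t|=1$. By Taylor's formula, the condition $t(y)\geq0$ reads
\begin{equation}\label{cut}
u_d\geq-\frac{t(x)}r-\frac r2\nabla^2t(x)(u',u')+O(r^2).
\end{equation}
In all cases the region of admissible $u$ differs from $\Omega_s$ by a set of volume $O(r)$. This proves (1) and (2).

In (3) we may assume $s<1$. The factor \eqref{dens} contributes $r\,\nabla\log P(x)\cdot\int ug_s\,d\nu_s$, and by symmetry only the $d$-th component of the integral is nonzero. By \eqref{cut}, the region is obtained from $\Omega_s$ by attaching to its flat face $\{|u'|^2\leq1-s^2,\ u_d=-s\}$ a layer of signed thickness $\frac r2\nabla^2t(x)(u',u')$. This description is exact up to volume $O(r^2)$, except over those $u'$ with $\big||u'|^2-(1-s^2)\big|\leq Cr$. These have measure $O(\sqrt r)$ and so account for volume $O(r^{3/2})$. On the layer, $g_s=g_s(-s)+O(r)$. If $\omega_{d-1}$ is the volume of the unit ball of $\R^{d-1}$, then
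\[
\int_{|u'|^2\leq1-s^2}u'u'^\top du'=\frac{\omega_{d-1}(1-s^2)^{(d+1)/2}}{d+1}\,I=m(s)V(s)\,I .
\]
So the layer contributes $\frac r2m(s)g_s(-s)\Delta t(x)+o(r)$. Since $\int g_s\,d\nu_s=0$, the normalizing factor $1+O(r)$ affects only the remainder.
\end{proof}

\begin{lemma}\label{Ltan}
Let $B_k^{\mathrm{tan}}=\langle u\rangle^\top(\langle uu^\top\rangle+\lambda_kI)^{-1}\langle u\rangle$. If $r_k\leq r_0$ and $N_k\geq1$, then $0\leq B_k-B_k^{\mathrm{tan}}\leq Cr_k^2/\lambda_k$.
\end{lemma}
\begin{proof}
Let $\Gamma_0=(u_i\cdot u_j/N_k)_{i,j}$. By Lemma \ref{Lgeo}(1), $\Gamma-\Gamma_0$ is positive semidefinite with trace $\langle|v|^2\rangle\leq Cr_k^2$. Hence
\[
\Gamma_0+\lambda_kI\preceq\Gamma+\lambda_kI\preceq(1+Cr_k^2/\lambda_k)(\Gamma_0+\lambda_kI).
\]
Invert, and apply \eqref{dual} both to the $z_j$ and to the $u_j$. This gives $(1-B_k^{\mathrm{tan}})/(1+Cr_k^2/\lambda_k)\leq1-B_k\leq1-B_k^{\mathrm{tan}}\leq1$, and the claim follows.
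\end{proof}

\subsection{Lemma for the variance analysis}
\begin{lemma}\label{Lsam}\
\begin{enumerate}[label=(\arabic*)]
\item Given $(x_k,r_k,N_k')$ with $r_k\leq r_0$, the inner neighbors are i.i.d.\ with law $P_{x_k,r_k}$. On $\{r_k\leq r_0\}$, almost surely, $N_k'=N_k$ in the $\epsilon$-radius ball scheme and $N_k'+1=N_k=K$ in the KNN scheme.
\item For every $L>0$ there is $A=A_L\geq1$ such that $\Prob(r_k\notin[h/A,Ah]\mid x_k)\leq e^{-LK}$ whenever $Ah\leq r_0$.
\item If $C\log n\leq K\leq n/C$, then with probability at least $1-n^{-2}$, for all $k$ and all monomials $f$ in $u$ of degree at most three,
\[
r_k/h=\theta(x_k,s_k)+O(\delta),\qquad N_k/K=\ell(x_k,s_k)+O(\delta),\qquad\langle f\rangle=\int f\,d\nu_{s_k}+O(\delta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Small spheres are null, so there are no ties. Condition also on the indices of the inner neighbors and, in the KNN scheme, on the $K$-th neighbor. The only remaining constraint on each inner neighbor is that it lies in $U(x_k,r_k)$.

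(2) Only the KNN scheme needs a proof. Given $x_k$, the number of other samples within distance $Ah$ is binomial with mean at least $A^dK/C$. For large $A$, Chernoff's bound shows that it is below $K$ with probability at most $\exp(-A^dK/(8C))$. The number within distance $h/A$ has mean at most $CA^{-d}K$, so it reaches $K$ with probability at most $(eCA^{-d})^K$.

(3) Fix $k$. Each of the following statements fails with probability at most $n^{-3}/3$. By (2), $r_k\in[h/A,Ah]$. Next,
\[
N_k=nP_X(U(x_k,r_k))\big(1+O(\sqrt{\log n/K})\big).
\]
In the $\epsilon$-radius ball scheme this is \eqref{bern} applied to $N_k$. In the KNN scheme it is \eqref{bern} applied to the counts in the two balls about $x_k$ of masses $\frac K{n-1}(1\pm C\sqrt{\log n/K})$. With Lemma \ref{Lgeo}(2), it gives the first two estimates. Finally, by (1) and \eqref{bern}, the average of each $f$ over the inner neighbors is within $O(\sqrt{\log n/K})$ of $\int f\,d\mu_{x_k,r_k}=\int f\,d\nu_{s_k}+O(h)$. The $K$-th neighbor changes the average by $O(1/K)$. A union bound over $k$ finishes the proof.
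\end{proof}

\subsection{Combining the two analyses}
We work on the event of Lemma \ref{Lsam}(3). By enlarging $C$ in the hypothesis we may assume that $\delta$ is small. Then $r_k\asymp h$, $N_k\asymp K$ and $\langle uu^\top\rangle\succeq I/C$. Fix $k$ and $c$, and drop $k$ and $s_k$ from the notation. Apply \eqref{square} to the vectors $u_j$ with $\xi=\frac m{q+\lambda}e_d$, so that $|\xi|\leq Cm/(1+\lambda)$. The moment estimates give
\[
\langle2\xi\cdot u-(\xi\cdot u)^2\rangle-\lambda|\xi|^2=b_\lambda+O(|\xi|\delta),\qquad\rho=me_d-(q+\lambda)\xi+O(\delta)=O(\delta).
\]
Hence $|B^{\mathrm{tan}}-b_\lambda|\leq C(m\delta+\delta^2)/(1+\lambda)$, and Lemma \ref{Ltan} yields \eqref{main}.

If $c=nh^{d+3}$, then $\lambda\asymp h$ and $|b_\lambda-b|\leq Ch$, which gives (1). If $c=nh^{d+2}$, then $\lambda\asymp1$. In that case (2) follows because $m(1)=0$ and $m$ is bounded below on $[0,\frac12]$. \qed

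\section{Proof of Theorem \ref{T2}}\label{AppB}
Note that $\gamma^2=2(d-1)\log(1/h)/K$. We have $\delta\asymp h+\gamma$. Indeed, $\gamma\leq C\delta$. If $h\leq n^{-1/(d+3)}$, then $\sqrt{\log n/K}\leq C\gamma$, and otherwise $\sqrt{\log n/K}\leq Ch$.

\subsection{Linearization of the boundary indicator}
For $y\in U(x,r)$, with $s=s(x,r)$, define
\[
f_{x,r}(y)=g_s(u_d)-\int g_s\,d\mu_{x,r},
\]
and let $f_{x,r}=0$ outside $U(x,r)$. This function is bounded, has mean zero under $P_X$, and vanishes if $s=1$. Put $T_k=N_k^{-1}\sum_{i\neq k}f_{x_k,r_k}(x_i)$.

\begin{lemma}\label{Llin}
Under the hypotheses of Theorem \ref{T2}, on the event of Lemma \ref{Lsam}(3), uniformly in $k$,
\[
B_k=b(s_k)+h\Psi(x_k,s_k)+T_k+o(\delta).
\]
\end{lemma}
\begin{proof}
Write $r=r_k$, $s=s_k$ and $\lambda=\lambda_k$. We have $r=h\theta+O(h\delta)$ and $\lambda=h/(\ell\theta^2)+O(h\delta)$. Apply \eqref{square} with $\xi=a_se_d$. By Lemma \ref{Lgeo}(3), the first two terms are
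\[
b(s)+\langle g_s\rangle-\lambda a_s^2=b(s)+T_k+h\theta F-\frac{ha_s^2}{\ell\theta^2}+o(\delta),
\]
where the $K$-th neighbor contributes $O(1/K)=o(\delta)$.

Since $\int(1-a_su_d)u\,d\nu_s=0$, the tangential part of $\rho$ is $O(\delta)$. By Lemma \ref{Lgeo}(1) and the moments of degree two and three, its normal part is $\frac r2J+O(h\delta)$. Let $\Lambda$ be block diagonal, with tangential block $\langle uu^\top\rangle+\lambda I$ and normal block $\lambda I$. Since $\langle uv^\top\rangle=O(h)$, $\langle vv^\top\rangle=O(h^2)$ and $\lambda\asymp h$, we have $\Lambda^{-1/2}(S+\lambda I)\Lambda^{-1/2}=I+O(\sqrt h)$. Therefore
\[
\rho^\top(S+\lambda I)^{-1}\rho=\big(1+O(\sqrt h)\big)\Big(\frac{r^2|J|^2}{4\lambda}+O(\delta^2)\Big)=\frac{h\ell\theta^4}4|J|^2+o(\delta).\qedhere
\]
\end{proof}

\subsection{The upper bound}
We claim that
\begin{equation}\label{up}
\max_k\big(|T_k|-\gamma\sigma(x_k,s_k)\big)_+=o_{\Prob}(\delta).
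\end{equation}
Choose $A$ so that $r_k\in[h/A,Ah]$ and $N_k\leq AK$ on the event of Lemma \ref{Lsam}(3). Only indices with $s_k<1$ matter, and these satisfy $x_k\in M_{Ah}$.

Fix a small $\eta>0$. A \emph{grid pair} $(x',r')$ consists of a point of a fixed $\eta h$-net of $M_{Ah}$ and a multiple $r'$ of $\eta h$ in $[h/(2A),Ah]$. The net can be chosen so that there are at most $C_\eta h^{1-d}$ grid pairs. For each of them, $\sum_{i=1}^nf_{x',r'}(x_i)$ is a sum of i.i.d.\ centered variables with variance
\[
\Sigma^2=KP(x')V(s')(r'/h)^d\Big(\int g_{s'}^2\,d\nu_{s'}+O(h)\Big),\qquad s'=s(x',r').
\]
Apply \eqref{bern} with $a=(1+\eta)(d-1)\log(1/h)$. With probability $1-O_\eta(h^{\eta(d-1)})$, all of these sums are at most $\Sigma\sqrt{2a}+Ca$ in absolute value.

To $(x_k,r_k)$ attach a grid pair with $|x'-x_k|\leq\eta h$ and $r_k-2\eta h\leq r'\leq r_k-\eta h$. Then $U(x',r')\subset U(x_k,r_k)$, so $f_{x_k,r_k}-f_{x',r'}$ has mean zero under $P_{x_k,r_k}$. For large $n$ this difference is $O(\eta)$ on $U(x',r')$. Indeed, $s$ and $u_d=\nabla t(x)\cdot(y-x)/r$ change by $O(\eta)$, and the centering constants are $O(h)$. The rest of $U(x_k,r_k)$ has conditional mass $O(\eta)$. So the difference has variance $O(\eta)$. By Lemma \ref{Lsam}(1), inequality \eqref{bern} with $a=2\log n$, and a union bound, its sum over the inner neighbors is $O(\sqrt{\eta K\log n}+\log n)$ for all $k$, with probability tending to one. The term $i=k$ of the grid sum is $O(1)$.

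For the attached pair, Lemma \ref{Lsam}(3) and $PV\theta^d=\ell$ give $\Sigma^2=K(\ell^2\sigma^2+O(\eta))$, with $\ell$ and $\sigma$ evaluated at $(x_k,s_k)$. Dividing by $N_k=K(\ell+O(\delta))$, we obtain
\[
|T_k|\leq\gamma\sigma(x_k,s_k)+C\sqrt\eta\,\delta+C\delta^2 .
\]
Since $\eta$ is arbitrary, \eqref{up} follows. Each $(x_k,s_k)$ is within $O(h)$ of $\mathcal Z$. Hence Lemma \ref{Llin} and the uniform continuity of $\Psi$ and $\sigma$ give the upper bound in Theorem \ref{T2}.

\subsection{A lemma on rare neighborhoods}
The next lemma is also used in Appendix \ref{AppC}. It assumes only that $d\geq2$, $h\to0$ and $K\to\infty$.

\begin{lemma}\label{Lcell}
Fix $(x^*,s^*)\in\mathcal Z$ and $\eta>0$, and write $\theta^*,\ell^*$ for the values of $\theta,\ell$ there. Call $(x,r,N)$ admissible if
\[
|x-x^*|,\quad|s(x,r)-s^*|,\quad|r/h-\theta^*|,\quad|N/K-\ell^*|\quad\text{are all at most }\eta .
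\]
Suppose that each admissible triple is assigned, measurably, a set of $N$-tuples of $P_{x,r}^{\otimes N}$-probability at least $\pi_n$, and that $(n/K)^{\alpha(s^*)}\pi_n\to\infty$. Then, with probability tending to one, there is $k$ such that $(x_k,r_k,N_k')$ is admissible and the inner neighbors of $x_k$ belong to the assigned set.
\end{lemma}
\begin{proof}
Take $\eta'$ small compared with $\eta$ and $\theta^*$, and then $\kappa\in(0,1)$ small compared with $\eta'$. Let $L=2\theta^*+2$. Put $t^*=s^*\theta^*$ if $s^*<1$, and $t^*=\infty$ otherwise. Choose points $y_i\in M$ within $\kappa$ of $x^*$ such that the cells $W_i=U(y_i,Lh)$ are disjoint, with $t(y_i)=t^*h$ if $s^*<1$ and $t(y_i)\geq2Lh$ if $s^*=1$. The points range over a hypersurface in the first case and over an open set in the second. So there is room for at least $h^{-d\alpha(s^*)}/C_\kappa=(n/K)^{\alpha(s^*)}/C_\kappa$ cells.

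Call a cell regular if its number of samples is within a factor $1\pm\kappa$ of its mean, which is of order $K$. By Chebyshev's inequality, each cell is irregular with probability $O_\kappa(1/K)$. By Markov's inequality, at least half of the cells are regular with probability tending to one. Condition on the set of indices falling in each cell. The cells are then independent, and the samples in $W_i$ are i.i.d.\ with law $P_{y_i,Lh}$.

In a regular cell, let $k$ be the smallest index. With probability at least $1/C_\kappa$ we have $|x_k-y_i|\leq\kappa h$. Given such an $x_k$, and for fixed $\varrho\in(0,2\theta^*]$, the closed ball of radius $\varrho h$ about $x_k$ lies in the cell. By Lemma \ref{Lgeo}(2), the number of other samples in this ball is binomial with mean
\[
K\big(\Phi(\varrho)+O(\kappa)+o(1)\big),\qquad\Phi(\varrho)=P(x^*)\operatorname{vol}\{u\in\R^d:|u|\leq\varrho,\ u_d\geq-t^*\}.
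\]
The function $\Phi$ is strictly increasing, and $\Phi(\theta^*)=\ell^*$. Apply Chebyshev's inequality at $\varrho=1$ in the $\epsilon$-radius ball scheme, and at $\varrho=\theta^*\pm\eta'$ in the KNN scheme. For large $n$, with probability at least $\frac12$, the neighborhood of $x_k$ lies in the cell and $(x_k,r_k,N_k')$ is admissible. Given this triple, the inner neighbors are i.i.d.\ with law $P_{x_k,r_k}$, as in Lemma \ref{Lsam}(1).

All these events depend only on the samples in the cell. Thus the regular cells succeed independently, each with probability at least $\pi_n/(2C_\kappa)$. The probability that all of them fail tends to zero.
\end{proof}

\subsection{The lower bound}
We use Kolmogorov's converse exponential inequality \cite[Lemma 8.1]{LT}. In the setting of \eqref{bern}, for every $\zeta>0$,
\[
\Prob\Big(\sum_iY_i>y\Big)\geq\exp\Big(-\frac{(1+\zeta)y^2}{2\Sigma^2}\Big),
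\]
provided that $y/\Sigma$ is large enough and $yL/\Sigma^2$ is small enough, depending only on $\zeta$.

Fix $(x^*,s^*)\in\mathcal Z$ and $\zeta\in(0,1)$, and let $\Psi^*,\sigma^*$ be the values of $\Psi,\sigma$ there. Suppose first that $s^*<1$, so that $\sigma^*>0$. Choose the sign with $\pm\Psi^*=|\Psi^*|$. To an admissible triple assign the set of tuples with
\[
\pm\sum_{j=1}^Nf_{x,r}(y_j)>y:=(1-\zeta)N\gamma\sigma^* .
\]
Here $\Sigma^2=N(\ell^*\sigma^{*2}+O(\eta+h))$. Hence $y/\Sigma^2\to0$, and the ratio of $y^2/(2\Sigma^2)$ to $(1-\zeta)^2(d-1)\log(1/h)$ is as close to $1$ as we wish when $\eta$ is small and $n$ is large. Since $(1+\zeta)(1-\zeta)^2<1-\zeta$, we may take $\pi_n=h^{(1-\zeta)(d-1)}$. Then $(n/K)^{\alpha(s^*)}\pi_n=h^{-\zeta(d-1)}\to\infty$. For small $\eta$, Lemmas \ref{Lcell} and \ref{Llin} show that, with probability tending to one,
\begin{equation}\label{low}
E_n\geq h|\Psi^*|+\gamma\sigma^*-C\zeta\delta .
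\end{equation}

If $s^*=1$, then $\sigma^*=0$. Lemma \ref{Lcell} with $\pi_n=1$ gives an index with $(x_k,s_k)$ arbitrarily close to $(x^*,1)$. Then \eqref{up} and Lemma \ref{Llin} again give \eqref{low}.

Apply \eqref{low} at the points of a finite net of $\mathcal Z$, fine enough to approximate $\Psi$ and $\sigma$ within $\zeta$. Letting $\zeta\to0$ completes the proof. \qed

\section{Proofs of Theorem \ref{T3} and Corollary \ref{C1}}\label{AppC}
\subsection{Large deviations of the local moments}
Let $\phi(u)=(u,uu^\top)$, and let $Z_k$ be the average of $\phi$ over the inner neighbors of $x_k$. It lies in the convex hull $\mathcal H$ of $\phi(\Omega_1)$, which is compact. Put
\[
I_s(z)=\sup_\xi\Big\{\xi\cdot z-\log\int e^{\xi\cdot\phi}\,d\nu_s\Big\}.
\]
This function is jointly lower semicontinuous in $(s,z)$. It is convex in $z$, vanishes at $\int\phi\,d\nu_s$, and is infinite outside $\mathcal H$. The theorems of Cram\'er and Sanov and the contraction principle \cite[Theorems 2.2.30, 6.2.10 and 4.2.1]{DZ} give
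\begin{equation}\label{ent}
I_s(z)=\inf\Big\{H(\mu|\nu_s):\int\phi\,d\mu=z\Big\},
\end{equation}
and the infimum is attained when it is finite.

\begin{lemma}\label{Lldp}
Fix $s$, a closed set $\mathcal F$, an open set $\mathcal O$, and numbers $a<\inf_{\mathcal F}I_s$ and $a'>\inf_{\mathcal O}I_s$. Let $Z$ be the average of $\phi$ over $N$ independent draws from $\mu_{x,r}$. If $r$, $1/N$ and $|s(x,r)-s|$ are small enough, then
\[
\Prob(Z\in\mathcal F)\leq e^{-aN},\qquad\Prob(Z\in\mathcal O)\geq e^{-a'N}.
\]
\end{lemma}
\begin{proof}
Otherwise one of the bounds fails along a sequence with $N\to\infty$ and, by Lemma \ref{Lgeo}(2), $\mu_{x,r}\to\nu_s$ in total variation. Along it, $N^{-1}\log\mathbb Ee^{N\xi\cdot Z}$ converges to $\log\int e^{\xi\cdot\phi}d\nu_s$, which is finite and differentiable in $\xi$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $Z$ then satisfies the large deviation principle with speed $N$ and rate function $I_s$. This is a contradiction.
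\end{proof}

\subsection{Proof of Theorem \ref{T3}}
The set $\mathcal K=\{(s,z):\beta I_s(z)\leq\alpha(s)\}$ is compact, since $\alpha$ is upper semicontinuous. We first show that $\{(s_k,Z_k)\}_k\to\mathcal K$ in Hausdorff distance, in probability. By Lemma \ref{Lsam}(2) with $L=2/\beta$, all $r_k$ lie in $[h/A,Ah]$ with probability tending to one.

Let $(s,z)\notin\mathcal K$. Choose a closed ball $\mathcal F$ about $z$ and a number $a$ with $\alpha(s)/\beta<a<\inf_{\mathcal F}I_s$. For small $\eta>0$, consider the event
\[
r_k\leq Ah,\qquad|s_k-s|\leq\eta,\qquad Z_k\in\mathcal F .
\]
If $s=1$, its probability is at most $e^{-a(K-1)}$, by Lemmas \ref{Lsam}(1) and \ref{Lldp}. If $s<1$, take $\eta<1-s$. The event then forces $x_k\in M_{Ah}$, so its probability is at most $CAh\,e^{-a(K-1)}$. In both cases the union over $k$ has probability at most $n^{\alpha(s)-a\beta+o(1)}\to0$. The complement in $[0,1]\times\mathcal H$ of an open neighborhood of $\mathcal K$ is compact, so finitely many such sets cover it. With probability tending to one it contains no $(s_k,Z_k)$.

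Now let $(s,z)\in\mathcal K$, and let $\mathcal O$ be an open ball about $z$. Move $z$ slightly toward $\int\phi\,d\nu_s$. Convexity and $\alpha(s)>0$ give $\inf_{\mathcal O}I_s<a'<\alpha(s)/\beta$ for some $a'$. By Lemma \ref{Lldp}, Lemma \ref{Lcell} applies for small $\eta$, with $s^*=s$ and $\pi_n=e^{-a'(1+\eta)K}$. So, with probability tending to one, some $k$ has $|s_k-s|\leq\eta$ and $Z_k\in\mathcal O$. If $s=1$, we take $x^*$ in the interior of $M$, and then $s_k=1$ for small $\eta$ and large $n$. Using a finite net of $\mathcal K$ proves the convergence.

By \eqref{ent}, every point of $\mathcal K$ has the form $(s,\int\phi\,d\mu)$ for a measure $\mu$ with a density, so its matrix component is positive definite. Hence the map $(z_1,z_2,\lambda)\mapsto z_1^\top(z_2+\lambda I)^{-1}z_1$ is uniformly continuous for $z=(z_1,z_2)$ near the projection of $\mathcal K$ and $\lambda$ near $0$. At $\lambda=0$ it sends $\mathcal K$ onto $\mathcal L_\beta$, which is therefore compact. We have $\lambda_k\asymp h\to0$ and $\langle\phi\rangle=Z_k+O(1/K)$, and Lemma \ref{Ltan} gives $\max_k|B_k-B_k^{\mathrm{tan}}|\to0$. This proves the convergence to $\mathcal L_\beta$, and with it the limit of $E_n$. For the last limit, the upper bound follows from the compactness of $\mathcal L_\beta$, and the lower bound from the indices with $s_k=1$ found above. \qed

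\subsection{Proof of Corollary \ref{C1}}
Sufficiency is Theorem \ref{T1}(1). For necessity, pass to a subsequence with $K\leq\beta\log n$. For small $\kappa>0$, the measure $\mu=(1+\kappa u_d)\nu_1$ has $Q(\mu)>0$ and $H(\mu|\nu_1)\leq\kappa^2$. Let $\mathcal O$ be a small ball about $\int\phi\,d\mu$. Take $x^*$ in the interior of $M$ and $s^*=1$. By \eqref{ent} and Lemma \ref{Lldp}, for every admissible triple the event $Z\in\mathcal O$ has probability at least $e^{-2\kappa^2N}\geq n^{-1/2}$, if $\kappa$ is small enough. Since $(n/K)n^{-1/2}\to\infty$, Lemma \ref{Lcell} gives, with probability tending to one, an index with $s_k=1$, $Z_k\in\mathcal O$, $r_k\asymp h$ and $N_k\asymp K$. For this index $\lambda_k\asymp h$, so Lemma \ref{Ltan} gives $B_k\geq Q(\mu)/2$ for large $n$. Since $b(1)=0$, we get $E_n\geq Q(\mu)/2$. \qed

\section{Proofs of Theorems \ref{T4} and \ref{T5} and Corollary \ref{C2}}\label{AppD}
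\subsection{Proof of Theorem \ref{T4}}
Condition on $x_k=x$. By Lemma \ref{Lsam}(2), outside an event of probability $8^{-K}$ we have $r_k\in[h/A,Ah]$. Condition also on such an $r_k$. By Lemma \ref{Lgeo}(1) and the hypothesis on $h$, every neighbor satisfies
\begin{equation}\label{small}
|v_j|\leq\frac1{K\log K},\qquad u_j\cdot e_d\geq-\zeta,\qquad\text{where }\zeta=s_k+\frac1{K\log K}.
\end{equation}

(1) The weights allowed in \eqref{rule} are $w_j=K^{-2}+(1-1/K)w_j'$, where $w'$ is any probability vector. Therefore
\[
\sum_jw_ju_j=\frac{\langle u\rangle}K+\Big(1-\frac1K\Big)\sum_jw_j'u_j .
\]
If $-\langle u\rangle/(K-1)$ lies in the convex hull of the $u_j$, this vanishes for some $w'$. Then $D_k\leq\max_j|v_j|$, and $x_k$ is not detected. So if $x_k$ is detected, a separating hyperplane provides a unit vector $e$ with $e\cdot u_j\geq-e\cdot\langle u\rangle/(K-1)\geq-2/K$ for all $j$. Fix a $1/K$-net of the unit sphere with at most $CK^{d-1}$ points. Some $e$ in the net then satisfies $e\cdot u_j\geq-3/K$ for all $j$.

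The slab $\{|u|\leq1,\ |u_d|\leq s_k\}$ is contained in $\Omega_{s_k}$ and is symmetric about the origin. It holds at least a fraction $s_k$ of the volume of the ball, because the sections of the ball shrink as $|u_d|$ grows. Hence $\nu_{s_k}(e\cdot u<0)\geq s_k/2$ for every unit vector $e$. By Lemma \ref{Lgeo}(2), $\mu_{x,r_k}(e\cdot u\geq-3/K)\leq1-s_k/2+C/K$. The $K-1$ inner neighbors are independent. So for $s_k\geq s$, the conditional probability of detection is at most
\[
CK^{d-1}(1-s/2+C/K)^{K-1}\leq C'K^{d-1}(1-s/2)^K .
\]

(2) For the inner neighbors, the variables $Y_j=u_j\cdot e_d+\zeta$ are independent and nonnegative, with densities bounded by a constant $C_1$. By the formula for the volume of a simplex, their sum is at most $c_1K$ with probability at most
\[
\frac{(C_1c_1K)^{K-1}}{(K-1)!}\leq(2eC_1c_1)^{K-1}=8^{1-K},\qquad\text{where }c_1=\frac1{16eC_1}.
\]
Outside this event, \eqref{small} shows that all allowed weights satisfy
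\[
\sum_jw_j\,u_j\cdot e_d=\sum_jw_j(u_j\cdot e_d+\zeta)-\zeta\geq\frac{c_1}K-\zeta .
\]
If $t(x)<h/(CK)$, then $s_k\leq A/(CK)$. For $C$ large and $K\geq C$, we get $D_k\geq c_1/(2K)>1/(K\log K)$. \qed

\subsection{Proof of Theorem \ref{T5}}
Take a compact smooth domain $M\subset\R^d$ that coincides with $\{x\cdot e_d\geq0\}$ in the unit ball about $x^*=0$, and that contains a Euclidean ball $W$ of radius $3$ far from the origin. Choose a smooth positive density with $P=2\varrho$ on $U(0,1)$ and $P=\varrho$ on $W$, for some $\varrho>0$. Let $W'$ be the ball of radius $1$ concentric with $W$.

Let $\xi=(\xi_1,\dots,\xi_K)$ be the displacements from $x_1$ to its neighbors, and let $\mathcal C=\{|\xi_1|<\dots<|\xi_K|<1\}$. Given $x_1=x\in W'$, the law of $\xi$ restricted to $\mathcal C$ is the measure $\Pi_0$ with density
\[
\frac{(n-1)!}{(n-1-K)!}\,\varrho^K\big(1-\varrho V(1)|\xi_K|^d\big)^{n-1-K}.
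\]
Let $\Pi_*$ be the corresponding measure given $x_1=x^*$. A half ball with density $2\varrho$ has the same mass as a full ball with density $\varrho$. Therefore $d\Pi_*/d\Pi_0$ equals $2^K$ if $\xi_j\cdot e_d\geq0$ for all $j$, and $0$ otherwise. Let $\omega(\xi)$ be the normalized spherical measure of $\{e:e\cdot\xi_j\geq0\text{ for all }j\}$. Both $\Pi_0$ and $\omega$ are invariant under the orthogonal group. Averaging over this group gives
\begin{equation}\label{LR}
\Pi_*(\mathcal G)=2^K\int_{\mathcal G}\omega\,d\Pi_0\qquad\text{for every invariant }\mathcal G\subset\mathcal C .
\end{equation}

Under $\Pi_*$, given the lengths $|\xi_j|$, the directions are independent and uniform on a hemisphere. If $e$ makes an angle $\vartheta$ with $e_d$, then each satisfies $e\cdot\xi_j\geq0$ with probability $1-\vartheta/\pi$. For $d\geq2$ it follows that
\[
\int\omega\,d\Pi_*\leq C\int_0^\pi(1-\vartheta/\pi)^K\vartheta^{d-2}\,d\vartheta\leq C_2K^{1-d}.
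\]
The final bound also holds for $d=1$, since $\omega\leq1$.

Let $\mathcal G_0\subset\mathcal C$ be the invariant set on which the rule detects $x_1$. Given $x_1=x^*$, Chernoff's bound and $K\leq n/C$ show that $\xi\notin\mathcal C$ with probability at most $e^{-n/C}$. Hence $\Pi_*(\mathcal G_0)\geq\eta/2$. By Markov's inequality, $\mathcal G=\mathcal G_0\cap\{\omega\leq4C_2K^{1-d}/\eta\}$ has $\Pi_*(\mathcal G)\geq\eta/4$. Then \eqref{LR} gives
\[
\Pi_0(\mathcal G)\geq\frac{\eta^2K^{d-1}2^{-K}}{16C_2}.
\]
A sample in $W'$ whose configuration lies in $\mathcal G$ is a false detection. So the expected number of false detections is at least $nP_X(W')\Pi_0(\mathcal G)$. \qed

\subsection{Proof of Corollary \ref{C2}}
Let $a_n$ be the left side of \eqref{thr}. Then $nK^{d-1}2^{-K}=(K/\log n)^{d-1}2^{-a_n}$. If $a_n\to+\infty$, this tends to zero, because $K/\log n\leq C(1+a_n)$. Conversely, if it tends to zero, then $K\geq\log_2n$ eventually, and so $a_n\to+\infty$. The statements on false detections now follow from Theorems \ref{T4} and \ref{T5}.

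Assume \eqref{thr}. Then $n8^{-K}\to0$. With probability tending to one, the first inclusion in \eqref{collar} holds by Theorem \ref{T4}(2), and all $r_k\leq Ah$ by Lemma \ref{Lsam}(2). Apply Theorem \ref{T4}(1) with $s=\min\{1,2(d+1)\log n/K\}$. The expected number of detected samples with $s_k\geq s$ is at most $CnK^{d-1}2^{-K}$ if $s=1$, and at most $Cn^de^{-sK/2}=C/n$ otherwise. So, with probability tending to one, every detected sample has $t(x_k)<sr_k\leq Ch\log n/K$. \qed

\end{document}
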